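\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,enumerate}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\setA}{\mathcal{A}}
\newcommand{\MSW}{\mathrm{MSW}}
\newcommand{\SW}{\mathrm{SW}}
\DeclareMathOperator{\Top}{top}

\title{\bf Efficiency Loss in Revenue Optimal Auctions:\\ Beyond Binary Valuations and Same Priors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The efficiency loss ratio (ELR) of a revenue optimal auction is the fraction of the maximum expected social welfare that it gives up. Abhishek and Hajek showed that, for independent binary valued single-parameter buyers under any downward closed constraint, the worst case ELR is at most that of a single buyer. We extend this to buyers with at most $K$ values each, for every $K$, as they asked. We then consider $S$ identical items and $N$ independent buyers with possibly different priors, each on at most $K$ values in $[1,r]$. For $N\geq(3K+1)S$, the worst case ELR is exactly $1-1/\lambda$, where $\lambda\in(1,K)$ solves $\lambda-1=(r-1)(1-\lambda/K)^K$. The formula fails for large $r$ if $S\leq N<KS$. For binary values it holds whenever $N\geq2S$, and it equals $(1-r^{-1/2})/2$. Finally, we disprove the conjectured bound $S/(S+N)$ for i.i.d.\ binary valued buyers under constraints that allow at most $S$ winners, for every $S\geq2$.
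\end{abstract}

\section{Introduction}
An auction is called \textit{optimal} if it maximizes the seller's expected revenue, and \textit{efficient} if it maximizes the total value of the winners. Myerson's optimal auction \cite{Myerson} ranks buyers by their virtual valuations. It can therefore leave an item unsold, and when the buyers have different priors it can sell to a buyer who does not value the item most.

Abhishek and Hajek \cite{AH} measured the resulting cost by the efficiency loss ratio (ELR). They studied its worst case over priors that have at most $K$ values, all within a factor $r$ of each other. For $K=2$, they proved that no downward closed environment is worse than a single buyer. For larger $K$, their upper bounds cover only a single item and buyers with the same prior. For a single item and different priors they gave a lower bound, which is zero when $K=2$. They left two problems open: whether the single buyer bound holds for every $K$, and whether the ELR is at most $S/(S+N)$ for $N$ i.i.d.\ binary valued buyers of whom at most $S$ can win.

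Much of the related work restricts the shape of the priors. Aggarwal, Goel, and Mehta \cite{AGM} bound the welfare of the optimal auction for i.i.d.\ priors with monotone hazard rate. In downward closed environments, the ratio of revenue to maximum welfare is bounded for monotone hazard rates in \cite{DRY}, for a relaxation of that condition in \cite{FJ}, and for $c$-bounded hyper-regular priors in \cite{KY}. Other work restricts only the range of values, and considers a seller who does not know the prior. The best guaranteed ratio of revenue to welfare was found for one buyer by Eren and Maglaras \cite{EM}, and for one item and i.i.d.\ buyers by Anunrojwong, Balseiro, and Besbes \cite{ABB}. A multi-unit version of that problem is studied in \cite{RMU}. In our problem the seller knows the priors, the priors may differ and may be irregular, and the quantity of interest is the realized welfare.

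This paper makes three contributions. First, we show that the single buyer bound holds for every $K$ and every downward closed constraint. The proof is a short combination of known tools. Second, and this takes most of the work, we find the exact worst case ELR for $S$ identical items and different priors when $N\geq(3K+1)S$, and when $K=2$ and $N\geq2S$. The formula cannot hold for all $r$ when $S\leq N<KS$, so the required number of buyers is within a constant factor of the best possible, and is the best possible for $K=2$. Third, we show that the bound $S/(S+N)$ fails for every $S\geq2$ and all large $N$.

Section \ref{sec:model} gives the model, and Section \ref{sec:prelim} collects the facts we need about optimal auctions. The results are stated in Section \ref{sec:elr}, discussed in Section \ref{sec:disc}, and summarized in Section \ref{sec:concl}. The longer proofs are in the appendices.

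\section{Model, Definitions, and Notation}\label{sec:model}
We use the model of \cite{AH}. There are $N$ risk neutral buyers with quasilinear payoffs. Buyer $n$ has a private value $X_n>0$ for winning. The $X_n$ are independent, and their distributions, called \textit{priors}, are known to the seller. Each prior is supported on at most $K$ points. Throughout, $K\geq2$ and $r>1$. Write $s_n(x)\triangleq\Prob[X_n\geq x]$.

The feasible sets of winners form a collection $\setA$ that contains all singletons and is closed under taking subsets. In an auction of $S$ identical items, $1\leq S\leq N$, this collection is
\[
\setA_S\triangleq\{A\subseteq\{1,\ldots,N\}:|A|\leq S\}.
\]
Auctions must be Bayesian incentive compatible and individually rational. Individual rationality implies that the expected revenue is at most the expected total value of the winners.

\section{Preliminaries on Optimal Auctions with Finite Support}\label{sec:prelim}
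Let $G_n$ be the least concave function on $[0,1]$ whose graph lies on or above the origin and the points $(s_n(x),xs_n(x))$, for $x$ in the support of $X_n$. The \textit{monotone virtual valuation} (MVV) $\overline w_n(x)$ is the slope of $G_n$ between $\Prob[X_n>x]$ and $s_n(x)$. It is nondecreasing in $x$. Put $\psi_n\triangleq\overline w_n(X_n)$.

\begin{proposition}[from \cite{Myerson,Elkind}; see {\cite[Section 3]{AH}}]
At each bid vector, choose a set in $\setA$ with the largest total MVV, breaking ties so that each buyer's chance of winning is nondecreasing in his bid. With threshold payments, this rule maximizes expected revenue among all incentive compatible and individually rational auctions.
\end{proposition}

As in \cite{AH}, an optimal auction means an auction of this form. For every $x$ in the support,
\begin{equation}\label{eq:mvv}
\overline w_n(x)\ \leq\ x\ \leq\ \E[\psi_n\mid X_n\geq x].
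\end{equation}
For the first inequality, note that $\overline w_n(x)$ is the slope of a chord whose right endpoint corresponds to a value $y\leq x$, and whose left endpoint is the origin or corresponds to a value above $y$. Such a slope is at most $y$. The second inequality holds because the conditional mean equals $G_n(s_n(x))/s_n(x)$.

Call a prior with at least two values \textit{equal revenue} if $xs_n(x)$ is constant on its support. To \textit{tilt} it is to move a small probability $\epsilon$ from the second highest value to the highest. After tilting, the highest value is the unique best price, so every other value has negative MVV and never wins.

For $0<u\leq1$, define the decreasing function
\[
\gamma(u)\triangleq(K-1)\big(1-u^{1/(K-1)}\big).
\]
The sum in the next lemma is familiar from pricing with a finite set of prices \cite{BQ,EM}. Its maximization is equivalent to the single buyer problem solved in \cite{AH}.

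\begin{lemma}\label{lem:amgm}
If $0<y_0<\cdots<y_k$, $k\leq K-1$, and $y_0/y_k\geq u$, then $\sum_{j=1}^k(1-y_{j-1}/y_j)\leq\gamma(u)$.
\end{lemma}
\begin{proof}
Append ones to the ratios $y_{j-1}/y_j$ until there are $K-1$ numbers. Their product is at least $u$, so their sum is at least $(K-1)u^{1/(K-1)}$.
\end{proof}

\section{Efficiency Loss in Optimal Auctions}\label{sec:elr}
Let $\SW$ be the expected total value of the winners of an optimal auction. Define
\[
\MSW\triangleq\E\Big[\max_{A\in\setA}\sum_{n\in A}X_n\Big],\qquad \mathrm{ELR}\triangleq1-\frac{\SW}{\MSW}.
\]
The worst case ELR, $\eta(r,K;\setA)$, is the supremum of the ELR over priors with at most $K$ values each, all in $[1,r]$. In \cite{AH}, ties are broken in favor of welfare. Our upper and lower bounds hold under every tie-breaking rule.

\subsection{Auctions with $K$-valued single-parameter buyers}
Write $\gamma^*\triangleq\gamma(1/r)$.

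\begin{example}[from \cite{AH}]\label{ex:one}
A single buyer has the values $r^{i/(K-1)}$, $0\leq i\leq K-1$, with $\Prob[X\geq x]=1/x$ at each of them. This prior is equal revenue and has mean $1+\gamma^*$. After tilting, he wins only at the value $r$. As $\epsilon\to0$, the welfare $\SW$ tends to $1$ and the ELR tends to $\gamma^*/(1+\gamma^*)$.
\end{example}

No downward closed environment is worse than this example. For $K=2$ this is Proposition~3 of \cite{AH}.

\begin{proposition}\label{prop:general}
Suppose each buyer has at most $K$ values, the largest being at most $r$ times his smallest. For any downward closed $\setA$, the optimal revenue is at least $\MSW/(1+\gamma^*)$. Hence
\[
\eta(r,K;\setA)\leq\frac{\gamma^*}{1+\gamma^*}\leq\min\Big\{1-\frac1K,\ \frac{\ln r}{1+\ln r}\Big\}.
\]
For every $N$, the first inequality is an equality when all sets are feasible.
\end{proposition}
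\begin{proof}
See Appendix \ref{app:general}.
\end{proof}

\subsection{Auctions of identical items with different priors}
When buyers compete for items, an item withheld from one buyer can be sold to another. This reduces the loss but does not remove it.

\begin{example}\label{ex:two}
There is one item. Buyer 1 has the values $2,3,5$ with probabilities $1/2,1/4,1/4$, so his MVVs are $1,1,5$. Each of his $N-1\geq1$ rivals has the known value $1+\epsilon$. Buyer 1 always values the item most, so $\MSW=3$, but he wins only at the value $5$. As $\epsilon\to0$, $\SW$ tends to $2$ and the ELR tends to $1/3$.
\end{example}

Priors with a constant positive virtual valuation below the top value also appear as worst cases in \cite{ABB}. We show that, with enough buyers, the worst case here has one such buyer per item, and all other buyers have a known value just above $1$.

Let $\lambda=\lambda(r,K)$ be the solution in $(1,K)$ of
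\begin{equation}\label{eq:lambda}
\lambda-1=(r-1)\Big(1-\frac\lambda K\Big)^K.
\end{equation}
It exists and is unique, since on $[1,K]$ the left side increases from zero and the right side decreases to zero. Put
\[
z\triangleq1-\lambda/K\in(0,1),\qquad \delta\triangleq1-z+z\ln z>0.
\]

\begin{proposition}\label{prop:main}
Consider $S$ identical items and $N\geq2S$ buyers, and let $J\triangleq\lfloor N/S\rfloor-1$. Then
\begin{equation}\label{eq:sandwich}
\lambda\leq\frac1{1-\eta(r,K;\setA_S)}\leq\lambda\Big(1+\frac1J\Big).
\end{equation}
If $J\geq\min\{3K,\lambda/\delta\}$, and in particular if $N\geq(3K+1)S$, then
\[
\eta(r,K;\setA_S)=1-\frac1\lambda.
\]
\end{proposition}
\begin{proof}
See Appendix \ref{app:main}.
\end{proof}

For instance, $\lambda(5,3)=3/2$, so Example \ref{ex:two} is the worst case for $r=5$ and $K=3$ once $N\geq10$. The single item lower bound of \cite[Proposition 9]{AH} is $(\gamma^*-1+1/r)/(1+\gamma^*)$, which is about $0.145$ here. As $r\to\infty$ that bound tends to $1-2/K$, whereas $1-1/\lambda$ tends to $1-1/K$.

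\begin{corollary}
Let $W_0$ be the principal branch of the Lambert function. For fixed $r$ and $S$,
\[
\lim_{N\to\infty}\ \sup_K\ \frac1{1-\eta(r,K;\setA_S)}=1+W_0\Big(\frac{r-1}e\Big).
\]
The right side is $\ln r-\ln\ln r+o(1)$ as $r\to\infty$.
\end{corollary}
\begin{proof}
Since $(1-\lambda/K)^K$ increases to $e^{-\lambda}$, the root $\lambda(r,K)$ increases to the root of $\lambda-1=(r-1)e^{-\lambda}$. Now use \eqref{eq:sandwich} and the expansion $W_0(x)=\ln x-\ln\ln x+o(1)$.
\end{proof}

For binary values, two buyers per item are enough. The next result replaces the upper bound $(r-1)/(2r-1)$ of \cite{AH} by the exact value for these auctions.

\begin{proposition}\label{prop:binary}
If $N\geq2S$, then $\eta(r,2;\setA_S)=1-1/\lambda(r,2)=\frac12\big(1-r^{-1/2}\big)$.
\end{proposition}
\begin{proof}
See Appendix \ref{app:binary}.
\end{proof}

In general, the required number of buyers per item grows linearly with $K$.

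\begin{proposition}\label{prop:few}
If $S\leq N<KS$, then $\eta(r,K;\setA_S)>1-1/\lambda(r,K)$ for all sufficiently large $r$.
\end{proposition}
\begin{proof}
See Appendix \ref{app:few}.
\end{proof}

\subsection{Auctions with i.i.d.\ buyers and at most $S$ winners}
For i.i.d.\ binary valued buyers, \cite{AH} proves that the ELR under $\setA_S$ is at most $S/(S+N)$, and conjectures the same for every $\setA\subseteq\setA_S$. The conjecture fails because the additional buyers may all compete for just one of the $S$ places.

\begin{proposition}\label{prop:conj}
For $2\leq S\leq N$, there is a downward closed $\setA\subseteq\setA_S$ for which the worst case ELR over i.i.d.\ priors with $K$ values in $[1,r]$ is at least
\[
\frac{(S-1)\gamma^*}{(S-1)(1+\gamma^*)+r}.
\]
For $K=r=2$ this is $(S-1)/(3S+1)$, which exceeds $S/(S+N)$ when $N>2S(S+1)/(S-1)$.
\end{proposition}
\begin{proof}
Let a set be feasible if it contains at most one of the buyers $S,\ldots,N$. Give everyone the tilted prior of Example \ref{ex:one}, and let $\epsilon\to0$. Each of the first $S-1$ buyers contributes $1+\gamma^*$ to $\MSW$ and $\gamma^*$ to $\MSW-\SW$. The other buyers together contribute at most $r$ to $\MSW$ and a nonnegative amount to $\MSW-\SW$.
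\end{proof}

\section{Discussion}\label{sec:disc}
\begin{enumerate}[(a)]
\item \textit{On correlated values}: The auction in Appendix \ref{app:general} can use the distribution of $X_n$ conditioned on the other bids, and the proof is unchanged. So even for correlated values, a dominant strategy, ex post individually rational auction earns at least $\MSW/(1+\gamma^*)$.
\item \textit{On the number of buyers}: For fixed $K$, we have $z\to0$ and $\lambda/\delta\to K$ as $r\to\infty$. Hence, for large $r$, the exact formula of Proposition \ref{prop:main} holds for $N\geq(K+2)S$ and fails for $S\leq N<KS$.
\item \textit{On same priors}: The bound in Proposition \ref{prop:conj} does not depend on $N$, and it tends to $\gamma^*/(1+\gamma^*)$ as $S\to\infty$. Thus Proposition \ref{prop:general} is asymptotically tight even for i.i.d.\ buyers who far outnumber the winners.
\end{enumerate}

\section{Conclusions}\label{sec:concl}
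Table \ref{tab:summary} lists the results. In each row the values are independent and lie in $[1,r]$.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|l|l|}
\hline
\textbf{Case} & \textbf{Worst case ELR}\\ \hline
Any downward closed $\setA$, $K$ values & $\leq\gamma^*/(1+\gamma^*)$\\ \hline
$S$ identical items, $K$ values, $N\geq(3K+1)S$ & $=1-1/\lambda$, with $\lambda$ from \eqref{eq:lambda}\\ \hline
$S$ identical items, $K=2$, $N\geq2S$ & $=(1-r^{-1/2})/2$\\ \hline
Some $\setA\subseteq\setA_S$, i.i.d.\ buyers, $K=r=2$ & $\geq(S-1)/(3S+1)$ for all $N\geq S$\\ \hline
\end{tabular}
\caption{Summary of the bounds.}\label{tab:summary}
\end{table}

For $K\geq3$, we do not know whether $N\geq KS$ already suffices for the exact formula. We also have no general formula for $S<N<KS$.

\appendix
\section{Proof of Proposition \ref{prop:general}}\label{app:general}
We use the lookahead auction of Ronen \cite{Ronen} in its form for several winners \cite{CFK}. It is closely related to the lazy reserves of \cite{DRY}.

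Choose an efficient set at each bid vector, breaking ties by a fixed order on $\setA$. Fix the bids of all buyers other than $n$. The bids at which $n$ is in the chosen set are those at or above some support point $y_0$; if there are none, $n$ does not win. Let $y_0<\cdots<y_k$ be these bids. Offer $n$ the price $y_j$ that maximizes $y_js_n(y_j)$, and call the maximum $P$.

A buyer's price does not depend on his own bid, so the auction is incentive compatible and individually rational. The buyers who accept form a subset of the efficient set, so the outcome is feasible. Given the other values, buyer $n$ pays $P$ in expectation. By Lemma \ref{lem:amgm}, his contribution to the efficient welfare is
\[
y_0s_n(y_0)+\sum_{j=1}^k(y_j-y_{j-1})s_n(y_j)\leq P\Big(1+\sum_{j=1}^k\Big(1-\frac{y_{j-1}}{y_j}\Big)\Big)\leq P(1+\gamma^*).
\]
Averaging over the other values and summing over $n$ shows that this auction earns at least $\MSW/(1+\gamma^*)$. The optimal revenue, and hence $\SW$, is at least as large. The simpler bounds follow from $\gamma^*\leq\min\{K-1,\ln r\}$. When all sets are feasible, $N$ copies of Example \ref{ex:one} give equality. \qed

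\section{Proof of Proposition \ref{prop:main}}\label{app:main}
Put $h\triangleq r-1$ and $\alpha\triangleq hz^{K-1}$. By \eqref{eq:lambda}, $z\alpha=\lambda-1$. Also $1+(K-1)(1-z)=\lambda+z$.

\subsection*{The lower bound}
Give $S$ buyers the values $x^i=1+hz^{K-i}$, $1\leq i\leq K$, with $\Prob[X\geq x^i]=z^{i-1}$. Then $(x^i-1)\Prob[X\geq x^i]=\alpha$ for all $i$, so the MVV is $r$ at $x^K=r$ and $1$ at the other values. The mean is
\[
1+\alpha\big(1+(K-1)(1-z)\big)=1+\alpha(\lambda+z)=\lambda(1+\alpha).
\]
Give the other $N-S\geq S$ buyers the known value $1+\epsilon<r$. The first $S$ buyers win only at the value $r$, so $\SW\leq S(1+\alpha+\epsilon)$. Since $\MSW\geq S\lambda(1+\alpha)$, letting $\epsilon\to0$ proves the left inequality in \eqref{eq:sandwich}.

\subsection*{The upper bound}
Fix any priors with at most $K$ values in $[1,r]$. For $0\leq t\leq r$, define
\[
H(t)\triangleq\{n:\psi_n>t\},\qquad a_n(t)\triangleq\Prob[\psi_n>t],\qquad \rho(t)\triangleq\E\min\{S,|H(t)|\},
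\]
and
\[
C_n\triangleq\int_1^ra_n(t)\,dt,\quad C\triangleq\int_1^r\rho(t)\,dt,\quad c\triangleq\frac CS,\quad u_n\triangleq1-a_n(0),\quad U\triangleq S-\rho(0).
\]
Number the buyers so that $C_1\geq\cdots\geq C_N$. Let $I_n(t)$ be the indicator that fewer than $S$ of the buyers $1,\ldots,n-1$ belong to $H(t)$. It is independent of $X_n$, and it equals $1$ for $n\leq S$. Since $\rho(t)=\sum_na_n(t)\E I_n(t)$,
\begin{equation}\label{eq:T}
T\triangleq C-\sum_{n\leq S}C_n=\sum_{n>S}\int_1^ra_n(t)\,\E I_n(t)\,dt\ \geq0.
\end{equation}

We compare both $\SW$ and $\MSW$ with $S+C$. Lemma \ref{lem:sw} shows that $\SW$ falls short of it by at most $U$, the expected number of items that find no buyer with positive MVV. Lemma \ref{lem:idle} shows that $U$ can be large only if $T$ is large. Lemma \ref{lem:msw} shows that $\MSW$ is below $\lambda(S+C)$ by a margin that grows with $T$.

\begin{lemma}\label{lem:sw}
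$\SW\geq\rho(0)+C=S+C-U$, and $C_n\geq u_n$ for all $n$.
\end{lemma}
\begin{proof}
For each $t\geq0$, the winners include exactly $\min\{S,|H(t)|\}$ members of $H(t)$. By \eqref{eq:mvv}, each winner in $H(0)$ has value at least $\max\{1,\psi_n\}=1+\int_1^r\mathbf 1\{\psi_n>t\}\,dt$. Summing and taking expectations gives the first claim. Applying \eqref{eq:mvv} at the lowest value gives $1\leq\E\psi_n\leq\int_0^ra_n(t)\,dt\leq1-u_n+C_n$.
\end{proof}

\begin{lemma}\label{lem:idle}
$U\leq T/J$ and $U\leq T(1+c)/J^2$.
\end{lemma}
\begin{proof}
List the buyers $S+1,\ldots,S+JS$ in nonincreasing order of $u_n$, and deal them in rotation into $S$ groups of $J$ members. Attach buyer $g\leq S$ to group $g$ as its head. Let $v_{g,j}$ be the number $u_n$ of the $j$th member of group $g$. Put
\[
\pi_{g,0}\triangleq1,\qquad \pi_{g,j}\triangleq v_{g,1}\cdots v_{g,j},\qquad \Gamma_g\triangleq\sum_{j=1}^J\pi_{g,j}.
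\]

The quantity $\min\{S,|H(t)|\}$ is at least the number of groups, heads included, that meet $H(t)$. At $t=0$ this gives
\begin{equation}\label{eq:Ugroups}
U\leq\sum_gu_g\pi_{g,J}.
\end{equation}
For $t\geq1$, each buyer $n$ is outside $H(t)$ with probability at least $u_n$. Let $n_1,\ldots,n_J$ be the members of group $g$. Splitting according to the first buyer found in $H(t)$, this group with its head meets $H(t)$ with probability at least
\[
a_g(t)+u_g\sum_{j=1}^J\pi_{g,j-1}\,a_{n_j}(t).
\]
Integrate over $[1,r]$, use $C_{n_j}\geq v_{g,j}$, and sum over $g$. This gives the first inequality below. The same argument without the heads gives the second:
\begin{equation}\label{eq:Tgroups}
T\geq\sum_gu_g\Gamma_g,\qquad C\geq\sum_g\Gamma_g.
\end{equation}
Since $\Gamma_g\geq J\pi_{g,J}$, we obtain $U\leq T/J$.

By \eqref{eq:Tgroups}, some group $f$ has $\Gamma_f\leq c$. The rotation ensures that $v_{f,i}\geq v_{g,i+j}$ for every $g$ and all $i,j\geq1$ with $i+j\leq J$. Hence $\pi_{g,j}\pi_{f,J-j}\geq\pi_{g,J}$ for $1\leq j\leq J$. By the Cauchy--Schwarz inequality,
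\[
\Gamma_g(1+c)\geq\Big(\sum_{j=1}^J\pi_{g,j}\Big)\Big(\sum_{j=1}^J\pi_{f,J-j}\Big)\geq J^2\pi_{g,J}.
\]
Multiply by $u_g$, sum over $g$, and apply \eqref{eq:Ugroups} and \eqref{eq:Tgroups}.
\end{proof}

The conditional mean in \eqref{eq:mvv} is a discrete form of the Hardy--Littlewood maximal function \cite{HL} of $\psi_n$. We split it by levels. Let $Z_n(t)$ be $\Prob[\psi_n>t\mid X_n\geq x]$ evaluated at $x=X_n$. Since MVVs are nondecreasing,
\[
Z_n(t)=\min\{1,\ a_n(t)/s_n(X_n)\}.
\]
Thus $Z_n(t)=1$ when $n\in H(t)$. Also $Z_n(t)\geq a_n(t)$, with equality when $X_n$ takes its lowest value. Because $\Prob[s_n(X_n)\leq q]\leq q$ for all $q\geq0$,
\begin{equation}\label{eq:tail}
\Prob[Z_n(t)\geq y]\leq a_n(t)/y\qquad(y>0).
\end{equation}
Finally, \eqref{eq:mvv} gives
\begin{equation}\label{eq:layer}
X_n\leq\tau+\int_\tau^rZ_n(t)\,dt\qquad(\tau=0,1).
\end{equation}
Write $\Top(\mathbf y)$ for the sum of the $S$ largest entries of a vector $\mathbf y$. For $x,y>0$, let $d(x,y)\triangleq y-x+x\ln(x/y)\geq0$.

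\begin{lemma}\label{lem:msw}
If $c>0$, then $\Delta\triangleq\lambda(S+C)-\MSW\ \geq\ S\,d(zc,\lambda-1)+\delta T$.
\end{lemma}
\begin{proof}
Put $m_n\triangleq\max\{C_n,zc\}$ for $n\leq S$, and $m_n\triangleq m_S$ for $n>S$. The $m_n$ are nonincreasing in $n$, and $\max\{C_n,zc\}\leq m_n\leq h$ for all $n$. Let $\mu_n\triangleq m_n/h\in(0,1]$.

Set $Z'_n(t)=0$ if $X_n$ takes its lowest value and $n\notin H(t)$. Otherwise set $Z'_n(t)=Z_n(t)$. Then $Z'_n(t)$ has at most $K-1$ positive values: it vanishes at the lowest value if $a_n(t)<1$, and it is identically $1$ if $a_n(t)=1$. Let $y_1<\cdots<y_k\leq1$ be its values above $y_0\triangleq\mu_n$. By \eqref{eq:tail} and Lemma \ref{lem:amgm},
\begin{equation}\label{eq:excess}
\E\big(Z'_n(t)-\mu_n\big)^+=\sum_{j=1}^k(y_j-y_{j-1})\Prob[Z'_n(t)\geq y_j]\leq\gamma(\mu_n)\,a_n(t).
\end{equation}

Put $V_n(t)\triangleq\max\{\mu_n,Z'_n(t)\}$. We claim that $X_n\leq1+\int_1^rV_n(t)\,dt$. At the lowest value, \eqref{eq:layer} gives $X_n\leq1+C_n\leq1+h\mu_n$. At any other value, $V_n(t)\geq Z_n(t)$ and \eqref{eq:layer} applies directly. Therefore
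\[
\MSW\leq S+\int_1^r\E\,\Top(\mathbf V(t))\,dt.
\]

Select the $S$ largest entries of $\mathbf V(t)$, breaking ties in favor of smaller indices. All entries are at most $1$, and those of $H(t)$ equal $1$. So a selected buyer $n$ has $I_n(t)=1$. As the $\mu_n$ are nonincreasing,
\[
\Top(\mathbf V(t))\leq\sum_{n\leq S}\mu_n+\sum_{n=1}^NI_n(t)\big(Z'_n(t)-\mu_n\big)^+.
\]
Take expectations, using \eqref{eq:excess} and the independence of $I_n(t)$ and $X_n$. Then integrate, using \eqref{eq:T} and the fact that $\gamma$ is decreasing:
\begin{equation}\label{eq:floor}
\MSW\leq S+\sum_{n\leq S}\big(m_n+\gamma(m_n/h)C_n\big)+\gamma(zc/h)\,T.
\end{equation}

For $0<y\leq h$, we have $(y/h)^{1/(K-1)}=z(y/\alpha)^{1/(K-1)}\geq z+z\ln(y/\alpha)/(K-1)$. Hence
\[
\lambda-\gamma(y/h)\geq\phi(y)\triangleq1-z+z\ln(y/\alpha).
\]
Since $\lambda-1=z\alpha$, inequality \eqref{eq:floor} yields
\begin{equation}\label{eq:Delta}
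\Delta\geq\sum_{n\leq S}\big(z\alpha-m_n+\phi(m_n)C_n\big)+\phi(zc)\,T.
\end{equation}
Let $\ell\triangleq\ln(c/\alpha)$, so that $\phi(zc)=\delta+z\ell$. The $n$th summand in \eqref{eq:Delta} equals
\[
z(\alpha-c+\ell C_n)+\begin{cases}\delta C_n&\text{if }C_n\leq zc,\\ z\,d(C_n,c)&\text{if }C_n>zc.\end{cases}
\]
The last term is nonnegative in both cases. Dropping it and summing,
\[
\Delta\geq zS(\alpha-c)+z\ell C+\delta T=S\,d(zc,z\alpha)+\delta T.\qedhere
\]
\end{proof}

We now finish the proof. If $c=0$, then every $C_n$ is zero. In that case $X_n=1$ by \eqref{eq:layer} and $u_n=0$ by Lemma \ref{lem:sw}, so $\SW=\MSW=S$. Assume from now on that $c>0$. By Lemma \ref{lem:sw},
\[
\MSW\leq\lambda\,\SW+\lambda U-\Delta.
\]
We have $\Delta\geq0$ and $U\leq T/J\leq C/J\leq\SW/J$. This proves the right inequality in \eqref{eq:sandwich}.

For the exact formula, it suffices to show that $\Delta\geq\lambda U$. If $J\geq\lambda/\delta$, this follows from $\Delta\geq\delta T\geq\delta JU$. Suppose instead that $J\geq3K$. The function $1-z+z\ln z-(1-z)^2/2$ vanishes at $z=1$ and has derivative $\ln z+1-z\leq0$. So $\delta\geq(1-z)^2/2=\lambda^2/(2K^2)$, and Lemma \ref{lem:idle} gives
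\begin{equation}\label{eq:two}
\delta T\geq\tfrac32(1-z)\,\lambda U,\qquad \delta T\geq\frac{9\lambda}{2(1+c)}\,\lambda U.
\end{equation}
This settles the cases $z\leq1/3$ and $1+c\leq9\lambda/2$.

In the remaining case, $z>1/3$ and $c>9\lambda/2-1$. Since $d(x,y)=d(x,2y)+x\ln2-y$ and $\frac92\ln2>3$,
\[
d(zc,\lambda-1)\geq z\big(\tfrac92\lambda-1\big)\ln2-\lambda+1\geq(3z-1)\lambda>0.
\]
Using Lemma \ref{lem:msw}, the bound $S\geq U$, and the first inequality in \eqref{eq:two},
\[
\Delta\geq\big(3z-1+\tfrac32(1-z)\big)\lambda U=\tfrac12(1+3z)\,\lambda U\geq\lambda U.
\]
This completes the proof. \qed

\section{Proof of Proposition \ref{prop:binary}}\label{app:binary}
For $K=2$, equation \eqref{eq:lambda} is equivalent to $r(\lambda-1)=(r-1)\lambda^2/4$. Its root in $(1,2)$ is $\lambda=2\sqrt r/(\sqrt r+1)$. The lower bound is part of \eqref{eq:sandwich}. For the upper bound we keep the notation of Appendix \ref{app:main}. Since $\rho$ is nonincreasing, Lemma \ref{lem:sw} gives $\SW\geq\int_0^r\rho(t)\,dt$.

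Let $e_n\triangleq\int_0^ra_n(t)\,dt\geq1$, and let $B$ be a set of $S$ buyers with the largest $e_n$. Put $Y_n\triangleq\int_0^rZ_n(t)\,dt$. Then $Y_n\geq X_n$ by \eqref{eq:layer}. Also $Y_n\geq e_n$, with equality at the lowest value. So the $S$ largest entries of $\mathbf Y$ can be chosen without using any buyer outside $B$ who is at his lowest value.

Every other buyer outside $B$ is at his highest value, where $Z_n(t)=\mathbf 1\{n\in H(t)\}$. Moreover, with at most two values, $Z_n(t)=a_n(t)$ whenever $n\notin H(t)$. It follows that $\MSW\leq\int_0^r\E\,\Top(\mathbf L(t))\,dt$, where
\[
L_n(t)\triangleq\begin{cases}1&\text{if }n\in H(t),\\ a_n(t)&\text{if }n\in B\setminus H(t),\\ 0&\text{otherwise.}\end{cases}
\]

Fix $t$, and order $B$ by nonincreasing $a_n(t)$. Let $F$ consist of the first $(S-|H(t)|)^+$ members of $B\setminus H(t)$. Then $\min\{S,|H(t)|\}=S-|F|$ and $\Top(\mathbf L(t))=S-|F|+\sum_{n\in F}a_n(t)$. Hence
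\[
\lambda\min\{S,|H(t)|\}-\Top(\mathbf L(t))=(\lambda-1)S-\sum_{n\in F}\big(\lambda-1+a_n(t)\big).
\]
Put $k(t)\triangleq\min\{S,|H(t)\setminus B|\}$, which is independent of the values in $B$. If $F$ is nonempty, it lies among the first $|F|+|H(t)\cap B|=S-k(t)$ members of $B$. Given $k(t)$, each such member $n$ is in $F$ with probability at most $1-a_n(t)$. Since $(1-a)(\lambda-1+a)\leq\lambda^2/4$,
\[
\lambda\rho(t)-\E\,\Top(\mathbf L(t))\geq(\lambda-1)S-\frac{\lambda^2}4\big(S-\E k(t)\big).
\]

As $N\geq2S$, we can fix $S$ buyers outside $B$. The number of them in $H(t)$ is at most $k(t)$, and each has $e_n\geq1$. So $\int_0^r\E k(t)\,dt\geq S$. Integrating over $[0,r]$ gives
\[
\lambda\,\SW-\MSW\geq S\Big(r(\lambda-1)-(r-1)\frac{\lambda^2}4\Big)=0.
\]
Hence the ELR is at most $1-1/\lambda$. \qed

\section{Proof of Proposition \ref{prop:few}}\label{app:few}
Fix $K$, $S$, and $N$, and let $r\to\infty$. By \eqref{eq:lambda}, $z\to0$, $\lambda\to K$, and $rz^K\to K-1$. Put $x^i\triangleq rz^{K-i}$ for $1\leq i\leq K$. Then $zx^1\to K-1$, and every $x^i$ tends to infinity.

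Give the first $S$ buyers the values $x^1,\ldots,x^K$, with $\Prob[X\geq x^i]=x^1/x^i$. Each has mean $x^1(\lambda+z)$. Give the other buyers the values $1,x^2,\ldots,x^K$, with $\Prob[X\geq x^i]=1/x^i$ for $i\geq2$. Both priors are equal revenue, so after tilting only buyers with value $r$ win. For each $r$, we evaluate $\SW$ and $\MSW$ in the limit $\epsilon\to0$. Then
\[
\SW\leq Sx^1+N-S.
\]

Let $M$ be the highest value among the other buyers, with $M=0$ if there are none. Consider serving the first $S$ buyers, except that one of them is replaced by the best other buyer when all $S$ have value $x^1<M$. This shows that
\[
\MSW\geq Sx^1(\lambda+z)+(1-z)^S\,\E(M-x^1)^+.
\]
Here
\[
\E(M-x^1)^+=\sum_{i=2}^K(1-z)x^i\Big(1-(1-1/x^i)^{N-S}\Big)\longrightarrow(K-1)(N-S).
\]
Consequently,
\[
\liminf_{r\to\infty}\,(\MSW-\lambda\,\SW)\geq S(K-1)+(K-1)(N-S)-K(N-S)=KS-N>0.
\]
So for every large $r$, a small enough tilt has ELR greater than $1-1/\lambda$. \qed

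\begin{thebibliography}{99}
\bibitem{Myerson} R. Myerson, ``Optimal auction design,'' \textit{Mathematics of Operations Research}, vol.~6, 1981.
\bibitem{AH} V. Abhishek and B. Hajek, ``Efficiency loss in revenue optimal auctions,'' arXiv:1005.1121, 2010.
\bibitem{AGM} G. Aggarwal, G. Goel, and A. Mehta, ``Efficiency of (revenue-)optimal mechanisms,'' in \textit{Proc. ACM EC}, 2009.
\bibitem{DRY} P. Dhangwatnotai, T. Roughgarden, and Q. Yan, ``Revenue maximization with a single sample,'' in \textit{Proc. ACM EC}, 2010.
\bibitem{FJ} Y. Feng and Y. Jin, ``Beyond regularity: Simple versus optimal mechanisms, revisited,'' arXiv:2411.03583, 2024.
\bibitem{KY} R. Kleinberg and Y. Yuan, ``On the ratio of revenue to welfare in single-parameter mechanism design,'' arXiv:1305.0534, 2013.
\bibitem{EM} S. Eren and C. Maglaras, ``Monopoly pricing with limited demand information,'' \textit{Journal of Revenue and Pricing Management}, vol.~9, 2010.
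\bibitem{ABB} J. Anunrojwong, S. Balseiro, and O. Besbes, ``Robust auction design with support information,'' arXiv:2305.09065, 2023.
\bibitem{RMU} ``Robust multi-unit auctions,'' preprint, arXiv:2612.43099.
\bibitem{Elkind} E. Elkind, ``Designing and learning optimal finite support auctions,'' in \textit{Proc. ACM-SIAM SODA}, 2007.
\bibitem{BQ} M. Ball and M. Queyranne, ``Toward robust revenue management: Competitive analysis of online booking,'' \textit{Operations Research}, vol.~57, 2009.
\bibitem{Ronen} A. Ronen, ``On approximating optimal auctions,'' in \textit{Proc. ACM EC}, 2001.
\bibitem{CFK} S. Chawla, H. Fu, and A. Karlin, ``Approximate revenue maximization in interdependent value settings,'' arXiv:1408.4424, 2014.
\bibitem{HL} G. H. Hardy and J. E. Littlewood, ``A maximal theorem with function-theoretic applications,'' \textit{Acta Mathematica}, vol.~54, 1930.
\end{thebibliography}

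\end{document}
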